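# A Direct Proof That the Newsvendor Game with Concave Ordering Cost Has a Non-empty Core

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Zhang proved that newsvendors with non-negative integrable demands, common holding and penalty costs, free transshipment and a concave ordering cost can share their expected cost in a stable way. Their proof solves an infinite-dimensional dual program. We show that the same allocation is in the core by a short argument that uses no duality, no derivatives and no optimal order quantities. The argument needs only that the average ordering cost is non-increasing and the optimal cost is finite. For concave cost, we also recover their closed-form optimal dual solution.

**Key Words:** Inventory Centralization, Cooperative Game, Quantity Discount.

## 1 Introduction

Suppose that several retailers sell one product and must buy it before demand is known. By ordering jointly they pool their risks, and they may also earn a quantity discount. The arrangement is stable if its expected cost can be divided so that no group of retailers pays more than it would on its own. Such a division is called a core allocation.

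When the ordering cost is linear, dual prices supply a core allocation. A discount makes the ordering problem non-convex, and this reasoning no longer applies directly. The principal new theorem of Chen and Zhang [2] is that the newsvendor game with concave ordering cost nevertheless has a core allocation, given in closed form. The purpose of this paper is to give a simple proof of that theorem.

### 1.1 Closely related research

For linear ordering cost, Hartman et al. [3] established non-emptiness of the core under distributional assumptions, which Müller et al. [5] and Slikker et al. [8] removed. Montrucchio and Scarsini [4] gave an explicit allocation for continuous demand, and Özen et al. [7] treated networks of warehouses. Chen and Zhang [2] obtained core allocations for these models from stochastic programming duality, following Owen [6].

For concave cost, Chen and Zhang form a dual program with one block of constraints for each tangent line of the ordering cost. They construct a solution from an optimal order quantity and verify it through six lemmas and a case analysis at the atoms of the demand distribution [2, Theorems 3–6].

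The closest later work is that of Chen [1], who allows price-dependent demand and general quantity discounts. As we recall it (we have not rechecked the full text), his proof assumes a non-increasing average ordering cost and proceeds as follows. It constructs a linear-cost game with the same value for the grand coalition. It then uses monotonicity of optimal order quantities to compare the two games on every other coalition, and applies the duality result for linear cost. The average-cost hypothesis used below, and the idea of tuning one parameter to match the value of the grand coalition, should be credited to that paper. We do not treat price-dependent demand.

### 1.2 Results and approach

- Theorem 1 gives an explicit core allocation for the newsvendor game with non-increasing average ordering cost and finite optimal cost. It contains [2, Theorem 6], including demands with atoms and non-differentiable concave costs.
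- Theorem 2 gives, for concave cost, the optimal dual solution of [2, Theorem 5]. It is not needed for Theorem 1.

Neither the existence result nor the allocation is new. The contribution is the verification. As in [2], demand is charged a high price when total demand is above a threshold and a low price when it is below. We use only one fact about the threshold: the charges add up to the optimal cost. This fact gives a single inequality about total demand (Lemma 2), which implies the constraints of all coalitions at once. There is no auxiliary game and no comparison of order quantities, and the linear case is proved along with the rest.

Section 2 describes the model, Section 3 proves the two theorems, and Section 4 concludes. For completeness, the Appendix gives a self-contained proof of the linear-cost network result [2, Theorem 2]. The rest of the paper does not use it.

## 2 Preliminaries

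### 2.1 Cooperative Games

A cost game consists of a set of players $N=\{1,\dots,n\}$ and a cost $C(S)$ for each coalition $S\subseteq N$.

**Definition 1.** *A vector $l\in\mathbb R^n$ belongs to the core of $(N,C)$ if $\sum_{j\in S}l_j\le C(S)$ for all $S\subseteq N$, with equality for $S=N$.*

### 2.2 The Inventory Model

Retailer $j$ has a random demand $d_j\ge0$ with finite mean. The joint distribution is arbitrary. Write $D_S=\sum_{j\in S}d_j$ and $D=D_N$. An order of size $y$ costs $c(y)$, each leftover unit costs $h\ge0$, and each unit short costs $p\ge0$. Transshipment is free, so
$$
C(S)=\inf_{y\ge0}\big\{c(y)+h\,\mathrm E(y-D_S)^++p\,\mathrm E(D_S-y)^+\big\}.
$$

Put $r=p+h$ and $k(y)=c(y)+hy$. Since $(y-D_S)^+=y-D_S+(D_S-y)^+$, we have
$$
K(S):=C(S)+h\,\mathrm E D_S=\inf_{y\ge0}\big\{k(y)+r\,\mathrm E(D_S-y)^+\big\}. \tag{1}
$$

We assume throughout that
$$
c(0)=0,\qquad c(y)/y\ \text{ is non-increasing on }(0,\infty),\qquad k\ge0. \tag{A}
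$$
In particular, $k(y)/y$ is non-increasing.

**Remark 1.** Every concave $c$ with $c(0)=0$ satisfies the second condition. The third holds whenever $C(N)$ is finite. Indeed, if $k(y_0)<0$, then $k(y)\le (y/y_0)k(y_0)$ for all $y\ge y_0$, and the infimum in (1) is $-\infty$. Thus (A) covers the setting of [2, Subsection 4.2].

## 3 The Newsvendor Game with Concave Ordering Cost

### 3.1 Non-emptiness of the core

**Definition 2.** *A threshold price at $q\in[0,\infty]$ is a random variable $\pi$ that equals $-h$ when $D<q$, equals $p$ when $D>q$, and equals a constant in $[-h,p]$ when $D=q$. It is balanced if $\mathrm E[\pi D]=C(N)$.*

We write $\rho=\pi+h$. Then $0\le\rho\le r$, and balance means $\mathrm E[\rho D]=K(N)$. To obtain a balanced price, we lower the threshold until the charges cover the cost.

**Lemma 1.** *A balanced threshold price exists.*

*Proof.* The function $T(t)=r\,\mathrm E[D\,\mathbf 1\{D>t\}]$ is non-increasing and right-continuous, and it tends to $0$ as $t\to\infty$. By (1) and (A), $0\le K(N)\le T(0)$. Let
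$$
q=\inf\{t\ge0:\ T(t)\le K(N)\}. \tag{2}
$$
If $q=\infty$, then $K(N)=0$ and we take $\rho=0$. Otherwise $T(q)\le K(N)\le r\,\mathrm E[D\,\mathbf 1\{D\ge q\}]$, so some $\theta\in[0,r]$ satisfies
$$
T(q)+\theta\,q\,\mathrm P(D=q)=K(N). \tag{3}
$$
Take the threshold price at $q$ with $\rho=\theta$ on $\{D=q\}$. $\square$

The next lemma is the key step. It says that, at the price $\rho$, the first $y$ units of total demand are charged at most $k(y)$ in expectation.

**Lemma 2.** *Every balanced threshold price satisfies $\mathrm E[\rho\min(D,y)]\le k(y)$ for all $y\ge0$.*

*Proof.* Let $q$ be the threshold. If $q=\infty$, then $\rho=0$ and the claim is $k\ge0$. So let $q$ be finite.

For $y\ge q$, we have $\rho=r$ on $\{D>y\}$. Balance and (1) give
$$
\mathrm E[\rho\min(D,y)]=K(N)-r\,\mathrm E(D-y)^+\le k(y).
$$
For $y<q$, we use $\rho=0$ on $\{D<q\}$, the bound just proved at $q$, and (A):
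$$
\mathrm E[\rho\min(D,y)]=\frac yq\,\mathrm E[\rho\min(D,q)]\le\frac yq\,k(q)\le k(y).\qquad\square
$$

**Theorem 1.** *Under (A), the newsvendor game has a non-empty core. For every balanced threshold price $\pi$, the vector $l_j=\mathrm E[\pi d_j]$, $j\in N$, is in the core.*

*Proof.* Such a price exists by Lemma 1, and balance gives $\sum_{j\in N}l_j=C(N)$. Fix a coalition $S$ and $y\ge0$. Since $D_S\le\min(D,y)+(D_S-y)^+$ and $0\le\rho\le r$, Lemma 2 gives
$$
\mathrm E[\rho D_S]\le k(y)+r\,\mathrm E(D_S-y)^+. \tag{4}
$$
Taking the infimum over $y$ yields $\mathrm E[\rho D_S]\le K(S)$. Subtracting $h\,\mathrm ED_S$ yields $\sum_{j\in S}l_j\le C(S)$. $\square$

**Example 1.** In [2, Example 2], $p=5$, $h=1$ and $C(N)=34.4$. Total demand is $10$, $12$ or $14$, with probabilities $0.2$, $0.4$ and $0.4$. Hence $K(N)=46.8$, which lies between $T(12)=33.6$ and $T(10)=62.4$. So $q=12$ and $\theta=13.2/4.8=11/4$. The prices in the three scenarios are $(-1,\,7/4,\,5)$, as found there.

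**Remark 2.** The agreement with [2] holds in general. Suppose, as in [2], that the grand coalition has an optimal order quantity $x^*$, and let $F$ be the distribution function of $D$. For $S=N$ and $y=x^*$, inequality (4) is an equality. This forces $\rho=r$ almost surely on $\{D>x^*\}$. Hence $T(x^*)\le K(N)$, and the threshold (2) satisfies $q\le x^*$. Also, (1) gives
$$
K(N)=c(x^*)-x^*\big(p-rF(x^*)\big)+T(x^*).
$$
After this substitution, the threshold $q^*$ of [2] is the infimum of those $t\ge0$ for which
$$
r\,\mathrm E\big[D\,\mathbf 1\{D\ge t\text{ or }D>x^*\}\big]\le K(N).
$$
This condition holds for $t>q$ and fails for $t<q$, so $q^*=q$. The same substitution turns the equation that defines $\rho^*$ in [2] into (3). If $q\,\mathrm P(D=q)=0$, the value at the threshold does not affect any $l_j$. The two allocations therefore coincide.

### 3.2 The optimal dual solution

In this subsection $c$ is concave and satisfies (A). We write $c'(x)$ for its derivative, or for any chosen supergradient; Remark 3 covers the case where none exists at $0$. Let
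$$
g(y)=h\,\mathrm E(y-D)^++p\,\mathrm E(D-y)^+=hy-h\,\mathrm ED+r\,\mathrm E(D-y)^+ .
$$
The program (Concave-D) of [2] has random variables $\pi$, $u_x$ and $v_x$, $x\ge0$, as its unknowns:
$$
\begin{aligned}
\max\quad&\mathrm E[\pi D]\\
\text{s.t.}\quad&\pi\le u_x+v_x,\qquad \mathrm E[u_xD]\le c(x)-c'(x)x,&&x\ge0,\\
&-h\le v_x\le p,\qquad \mathrm E[v_x]\le c'(x),&&x\ge0.
\end{aligned}\tag{5}
$$

We choose $v_x$ as in [2]. Fix $x$ and put $a=c'(x)$. Then $a\ge-h$, because $k$ is concave and non-negative on $[0,\infty)$. If $\lambda$ minimizes $ay+g(y)$ over $y\ge0$, the one-sided derivatives at $\lambda$ give
$$
r\,\mathrm P(D>\lambda)-h\le a,\qquad\text{and}\qquad a\le r\,\mathrm P(D\ge\lambda)-h\quad\text{if }\lambda>0.
$$
These two bounds on $a$ are the means of the smallest and largest threshold prices at $\lambda$. Let $v_x$ be the largest threshold price at $\lambda$ with mean at most $a$. Then $\lambda\,\mathrm E[v_x]=a\lambda$ and $\mathrm E[v_x(D-\lambda)]=g(\lambda)$, so
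$$
\mathrm E[v_xD]=\inf_{y\ge0}\{ay+g(y)\}. \tag{6}
$$
A minimizer $\lambda$ can fail to exist only if $a=-h$. In that case we take $v_x=-h$, the threshold price at $\infty$, which has mean $a$ and also satisfies (6).

**Theorem 2.** *Let $c$ be concave and satisfy (A). Let $\pi$ be a balanced threshold price, let $v_x$ be as above, and put $u_x=(\pi-v_x)^+\ge0$. Then $(\pi,u,v)$ is optimal for (5), with value $C(N)$.*

*Proof.* For feasibility, only the bound on $\mathrm E[u_xD]$ needs checking. Put $a=c'(x)$ and $b=c(x)-ax$. Concavity gives $c(y)\le ay+b$ for all $y\ge0$, and in particular $b\ge0$. Of any two threshold prices, one is everywhere at least the other. So either $u_x=0$ and the bound holds, or $u_x=\pi-v_x$ and, by balance and (6),
$$
\mathrm E[u_xD]=\inf_{y\ge0}\{c(y)+g(y)\}-\inf_{y\ge0}\{ay+g(y)\}\le b .
$$

For optimality, any feasible $(\tilde\pi,\tilde u,\tilde v)$ satisfies, for every $x\ge0$,
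$$
\mathrm E[\tilde\pi D]\le \mathrm E[\tilde u_xD]+x\,\mathrm E[\tilde v_x]+\mathrm E[\tilde v_x(D-x)]\le c(x)+g(x).
$$
Its value is therefore at most $C(N)=\mathrm E[\pi D]$. $\square$

**Remark 3.** If $c$ has no finite supergradient at $0$, as with a fixed ordering charge, read $c'(0)=+\infty$ and $c'(0)\cdot0=0$ in (5). Then $v_0=p$ and $u_0=0$ satisfy the constraints at $x=0$, and the rest of the proof is unchanged.

## 4 Concluding Remarks

The proof of Theorem 1 uses nothing about a coalition except that $0\le D_S\le D$. The same price is therefore stable against a deviation with any random demand between $0$ and $D$. For example, retailers cannot gain by withdrawing fractions of their demands and serving them separately. With finitely many scenarios and $C(N)$ known, the price is found from (2) and (3) by sorting the scenarios by total demand and making one pass through them.

The argument relies on a single pooled stock. Some restriction of this kind is necessary, since with several warehouses and concave costs the core can be empty [2, Subsection 4.1]. The NP-hardness of testing core membership [2, Theorem 7] is a separate result, which we have not revisited.

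## References

[1] Chen, X. (2009). Inventory centralization games with price-dependent demand and quantity discount. *Operations Research*, 57(6):1394–1406.

[2] Chen, X. and Zhang, J. (2009). A stochastic programming duality approach to inventory centralization games. *Operations Research*, 57(4):840–851. Statement numbers refer to the manuscript of September 26, 2007.

[3] Hartman, B., Dror, M. and Shaked, M. (2000). Cores of inventory centralization games. *Games and Economic Behavior*, 31:26–49.

[4] Montrucchio, L. and Scarsini, M. (2007). Large newsvendor games. *Games and Economic Behavior*, 58(2):316–337.

[5] Müller, A., Scarsini, M. and Shaked, M. (2002). The newsvendor game has a nonempty core. *Games and Economic Behavior*, 38:118–126.

[6] Owen, G. (1975). On the core of linear production games. *Mathematical Programming*, 9:358–370.

[7] Özen, U., Fransoo, J., Norde, H. and Slikker, M. (2008). Cooperation between multiple newsvendors with warehouses. *Manufacturing & Service Operations Management*, 10(2):311–324.

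[8] Slikker, M., Fransoo, J. and Wouters, M. (2001). Joint ordering in multiple news-vendor situations: a game theoretical approach. BETA Working Paper 64, Eindhoven University of Technology.

## Appendix: Inventory Games with Linear Ordering Cost

Here we prove [2, Theorem 2] without quoting stochastic programming duality. The method is standard: it combines Owen's restriction argument [6] with a supporting functional for a sublinear cost.

Demands $d_j$ are integrable, and all cost coefficients are non-negative. Retailer $j$ operates a finite set $Z_j$ of warehouses, and a non-empty coalition $S$ may use $W_S=\bigcup_{j\in S}Z_j$. A plan for $S$ consists of deterministic orders $y_i\ge0$, $i\in W_S$, and random shipments $x_{ij}\ge0$ with $\sum_{j\in S}x_{ij}=y_i$. Put $\varphi_j(t)=p_jt^++h_j(-t)^+$. For an integrable random vector $X$, let $\Phi_S(X)$ be the infimum over plans of
$$
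\sum_{i\in W_S}c_iy_i+\mathrm E\sum_{j\in S}\Big[\sum_{i\in W_S}s_{ij}x_{ij}+\varphi_j\Big(X_j-\sum_{i\in W_S}x_{ij}\Big)\Big].
$$
The game is $C(S)=\Phi_S(d)$. After its warehouse variables are eliminated, the dual program of [2] for $S$ maximizes $\mathrm E\sum_{j\in S}\pi_jd_j$ subject to
$$
-h_j\le\pi_j\le p_j\quad(j\in S),\qquad \mathrm E\max_{j\in S}(\pi_j-s_{ij})\le c_i\quad(i\in W_S). \tag{7}
$$

**Theorem 3.** *In this model, the dual for $N$ attains its maximum, which is $C(N)$. Every optimal solution $\pi$ gives a core allocation $l_j=\mathrm E[\pi_jd_j]$.*

*Proof.* Suppose $\pi$ satisfies (7). Then $\pi_jt\le\varphi_j(t)$ for all $t$, and every plan satisfies
$$
\mathrm E\sum_{j\in S}(\pi_j-s_{ij})x_{ij}\le c_iy_i .
$$
Take $t=d_j-\sum_ix_{ij}$, take expectations, and add these inequalities over $j$ and $i$. This gives $\mathrm E\sum_{j\in S}\pi_jd_j\le C(S)$. Moreover, (7) for $N$ implies (7) for every $S$. It therefore suffices to find a solution of (7) for $N$ with value $C(N)$.

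Plans can be added and scaled, so $\Phi_N$ is sublinear on $(L^1)^n$. Ordering nothing shows that $0\le\Phi_N(X)\le\mathrm E\sum_j\varphi_j(X_j)$. By the Hahn–Banach theorem, there is a linear functional $L\le\Phi_N$ with $L(d)=\Phi_N(d)=C(N)$. The upper bound on $\Phi_N$ makes $L$ continuous. Since $(L^1)^*=L^\infty$, we can write $L(X)=\mathrm E\sum_j\pi_jX_j$, and the same bound gives $-h_j\le\pi_j\le p_j$.

Fix $i\in W_N$. Let $J$ be the first index maximizing $\pi_j-s_{ij}$, and put $X_j=\mathbf 1\{J=j\}$. Ordering one unit at warehouse $i$ and shipping it to retailer $J$ shows that
$$
\mathrm E[\pi_J]=L(X)\le\Phi_N(X)\le c_i+\mathrm E[s_{iJ}].
$$
This is the remaining constraint in (7). $\square$
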